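# The Capacity of Gradient Inversion in Deep Narrow Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server that chooses the weights of a model can read training examples off an aggregated gradient. Known exact single-round attacks need a layer whose width grows with the batch, and it has been open how much a given architecture leaks once gradients are clipped and noised. In this work, we find the exact threshold for sufficiently deep ReLU multilayer perceptrons (MLPs). With $P$ parameters, noise level $\sigma$, and bounded signal-to-noise ratio, a batch of $B$ examples of $n$ bits each is recoverable up to
$$Bn=\tfrac P2\log_2\Big(1+\frac{B}{P\sigma^2}\Big)$$
and not beyond. Our attack runs in polynomial time, uses no knowledge of the data, and reaches any fixed fraction of this threshold at constant width. We then extend the attack to an adversary who sees only the final iterate of noisy gradient descent.

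## 1 Introduction

Federated learning leaves the data with its owners and shares only a sum of gradients. A server that chooses the weights can nevertheless extract individual examples from this sum. The natural defenses are to aggregate large batches, to avoid wide layers, and to clip and noise the gradients as in differentially private training (Abadi et al., 2016).

However, the protection these defenses give has not been determined. Attacks that recover a batch exactly from one gradient separate the examples inside a single layer, whose width must grow with the batch. Upper bounds on leakage are information-theoretic. They ignore the architecture, and they often grant the adversary all examples but one. It has thus remained possible that a narrow network with a large batch is much safer than the bounds suggest.

In this work, we close this gap for deep ReLU MLPs. We show that the server can make a plain MLP act as a capacity-achieving code, in which almost every weight is one use of a Gaussian channel. The largest recoverable batch is then determined, including the leading constant, by the number of parameters and the noise level. The width need not grow with the batch size or the input dimension.

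### 1.1 Prior works

Gradient inversion was first demonstrated by numerical optimization (Zhu et al., 2019; Geiping et al., 2020). Wang et al. (2023) gave a provable approximate attack on wide networks through tensor decomposition. Dimitrov et al. (2024) recovered small batches exactly from the low-rank structure of one layer's gradient, a structure also exploited by Bouros and Liavas (2026).

Larger batches are within reach when the server chooses the weights. Fowl et al. (2022) and Boenisch et al. (2023) arrange for individual neurons of a wide layer, or differences of such neurons, to isolate one example. Gong et al. (2026) use malicious weights to recover the activations entering a fully connected layer. Diana et al. (2025; 2026) isolate examples by an adaptive search over several rounds. Closest to us in spirit, Shariati and Alambardar Meybodi (2026) bring a peeling decoder from coding theory to the single-round problem. Abbe et al. (2021) extract samples from minibatch gradients over many steps, using a purpose-built architecture and activation. To our knowledge, no earlier attack recovers arbitrarily large batches from one gradient at bounded width, or matches an upper bound in both the parameter count and the noise.

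On the defensive side, Balle et al. (2022) and Hayes et al. (2023) bound the success of an informed adversary who knows all other examples, and Tan et al. (2024) bound leakage by a channel capacity. Ziller et al. (2024) study adversaries without data priors through an analytic attack. Feng and Tramèr (2024) show that a corrupted initialization can store examples in the final weights. Annamalai (2024) constructs a loss for which hiding the intermediate iterates gives no additional privacy.

Our coding tools are classical. A sum of codewords from anonymous senders is the unsourced random access channel of Polyanskiy (2017). We combine slots shared by a bounded number of senders (Ordentlich and Polyanskiy, 2017), random multiple-access codes (Ahlswede, 1971), splitting messages into packets (Amalladinne et al., 2020), and concatenation (Forney, 1966). Our network uses bit extraction (Bartlett et al., 1998) and the register layout of Kidger and Lyons (2020). It also uses a device of Lee et al. (2022), in which one large scale parameter makes designated weights in every layer dominate the Jacobian.

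### 1.2 Contribution

We determine the threshold for exact recovery of a batch from one clipped and noised gradient of a deep MLP with server-chosen weights. The result covers shapes ranging from constant width and depth $\tilde O(n^2)$ to width equal to the input dimension and polylogarithmic depth. When $P\gg Bn$, an adversary who knows none of the examples recovers all of them, up to the same noise level at which an informed adversary stops being able to recover one.

The main difficulty is to attain the leading constant. The gradient of one example has rank one in each layer, and the network must also spend weights on computing the code. Even so, almost all weights must serve as separate channel uses, and almost all of the clipped norm must land on them. Our construction achieves both. The converse uses a standard change of measure.

## 2 Preliminaries and notation

Write $[k]=\{0,\dots,k-1\}$ and $u_+=\max\{u,0\}$. Write $\log$ for the base-2 logarithm and $\|\cdot\|$ for the Euclidean norm. Inputs have $d$ features of $p$ bits, so they lie in $\mathcal X=[2^p]^d$ and have $n=dp$ bits. Labels are $\pm1$. A *batch* $\mathcal D$ is a set of at most $B$ labeled examples with distinct inputs.

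**Network.** The MLP has depth $L$, hidden width $w$, and scalar output:
$$h^0=x,\qquad z^l=W^lh^{l-1}+b^l,\qquad h^l=(z^l)_+,\qquad f_\theta(x)=z^L .$$
It has $P=w(d+1)+(L-2)w(w+1)+w+1$ parameters. Gradients are defined by backpropagation:
$$\delta^L=1,\qquad \delta^l=\mathrm{diag}(\dot\phi(z^l))(W^{l+1})^\intercal\delta^{l+1},\qquad \nabla_{W^l}f_\theta=\delta^l(h^{l-1})^\intercal,\qquad\nabla_{b^l}f_\theta=\delta^l .$$
Here $\dot\phi$ is the derivative of the ReLU, with any fixed value $\dot\phi(0)\in[0,1]$. We write
$$q=p\lceil d/w\rceil$$
for the number of input bits per neuron.

**Clipped and noised gradient.** We assume that the loss satisfies $y\,\partial_u\mathcal L(u,y)\le-1/4$ for $|u|\le1/2$. This holds for the logistic, square, hinge, and exponential losses. Let $\gamma_\theta(x,y)$ be $\nabla_\theta\mathcal L(f_\theta(x),y)$ divided by the maximum of 1 and its norm. The server observes
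$$G=\sum_{(x,y)\in\mathcal D}\gamma_\theta(x,y)+\sigma Z,\qquad Z\sim\mathcal N(0,I_P),$$
where $\sigma>0$. Define the signal-to-noise ratio and the capacity as
$$\rho=\frac{B}{P\sigma^2},\qquad \mathcal C=\frac P2\log(1+\rho).$$

**Attacks.** An *attack* draws a random seed, chooses $\theta$ from the seed, and outputs a guess for $\mathcal D$ from $G$ and the seed. It cannot change the architecture or the loss, and the batch is independent of the seed. Running times count arithmetic operations, exponentials, and logarithms. In lower bounds, a *random batch* consists of $B$ independent uniform inputs with label $+1$.

**Circuits.** A *circuit* of width $M$ and depth $\Delta$ has $\Delta$ levels of at most $M$ gates. A gate adds a subset of the bits of the previous level and a constant bit, and outputs a specified binary digit of the sum. This includes copying, NOT, AND, and XOR of any number of bits.

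## 3 Inverting one gradient of a deep MLP

### 3.1 Initialization

Fix positive integers $s,v,N,R,J$ and a large integer $A$. The hidden layers contain $R$ *rounds*, separated by other layers. Each round consists of $J$ *blocks* of $N+1$ consecutive layers, with positions $t=0,\dots,N$. Each layer of a block contains $vs$ *relay* neurons, indexed by a *group* $a\in[v]$ and a *lane* $i\in[s]$. The relays will make up almost all of the network.

A *schedule* specifies, for each round, an *address*
$$(\beta,a_0,a_1,i_*)\in[J]\times[v]\times[v]\times[s]$$
and a word $\omega_i\in\{\pm1\}^N$ for each lane $i$. We represent it by the binary digits of $\beta,a_0,a_1$, the indicator vector of $i_*$, and the words. Put $a_t=a_{t\bmod 2}$ and $\omega_{i,0}=1$.

A small *controller* subnetwork computes a schedule from $x$ and sets the following *switch* neurons. For a layer $l$ at position $t$ of a block:

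- $O$, in layer $l-1$, is zero exactly when the block has index $\beta$.
- $D_{u,e}$, in layer $l-1$, is zero exactly when digit $u$ of $a_t$ equals $e$.
- $E_i$, in layer $l-1$, is $1$ if $i=i_*$ and $0$ otherwise.
- $F_{i,\pm}$, in layer $l$, is zero exactly when $i\ne i_*$ and $\omega_{i,t}=\pm1$.

All switch activations are nonnegative integers, and a switch with activation zero has pre-activation $-1$.

Write $a[u]$ for digit $u$ of $a$. The relays of layer $l$, and $2s$ *collector* neurons in layer $l+1$, have pre-activations
$$z^l_{a,i}=1+(A-1)E_i-2A\Big(O+\sum_uD_{u,a[u]}\Big),\tag{1}$$
$$z^{l+1}_{i,\pm}=1+A\Big(\sum_a h^l_{a,i}-1\Big)-A^2F_{i,\pm}.\tag{2}$$
One *accumulator* neuron per hidden layer carries a running sum to the output:
$$z^1_{\rm acc}=sL,\qquad z^{l+1}_{\rm acc}=h^l_{\rm acc}+\sum_i\big(h^l_{i,+}-h^l_{i,-}\big),\qquad f_\theta(x)=h^{L-1}_{\rm acc}/A.\tag{3}$$
The sum is omitted in layers without collectors. All other weights are zero, and unused neurons have bias $-1$. In particular, the weights between relays are zero. It is their gradients that carry the data.

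### 3.2 The gradient as a multiple-access channel

To each round, address $(\beta,a_0,a_1,i_*)$, and lane $i\neq i_*$, we assign a *slot* of $N$ weights. For $t=1,\dots,N$, its $t$-th weight goes from relay $(a_{t-1},i_*)$ at position $t-1$ of block $\beta$ to relay $(a_t,i)$ at position $t$. A weight determines its round, block, position, groups, and lanes, so distinct slots are disjoint. Together the slots cover $RJNv^2s(s-1)$ weights.

Let $c(x)\in\{0,\pm1\}^P$ be the vector that holds $\omega_i$ in the slot of lane $i$ at the scheduled address, for every round and every $i\ne i_*$, and is zero elsewhere. Then $\|c(x)\|^2=R(s-1)N$ for all $x$. Proposition 1 shows that the gradient is essentially $A\,c(x)$.

**Proposition 1 (Gradient at initialization).** *There is an absolute constant $c_1$ with the following property. Let $r$ be an integer with $2\le s\le r$ and $v\le2^r$. Suppose a circuit of width $M\ge n$ and depth $\Delta$ maps each $x\in\mathcal X$ to a schedule. Put*
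$$\bar q=\max\{p\lceil d/r\rceil,\lceil M/r\rceil\},\qquad L_0=c_1\bar q\big(\Delta(\bar q+\log M)+R\big),\qquad H=2^{\bar q+N+1}MwL.$$
*If $w\ge vs+c_1r$ and $L\ge RJ(N+1)+L_0$, then the controller can be chosen so that, for every integer $A\ge2$ and every $x\in\mathcal X$,*
$$0<f_\theta(x)\le H/A,\qquad \|\nabla_\theta f_\theta(x)-A\,c(x)\|_\infty\le H .$$
*Apart from the output weight $1/A$, all parameters are integers of size $(HA)^{O(1)}$. As a function of the parameters, the gradient is continuous at $\theta$.*

For large $A$, the clipped gradient of $(x,y)$ is therefore close to $-y\,c(x)/\|c(x)\|$. Each slot of $G$ holds a noisy signed sum of the words of the examples that chose its address.

### 3.3 The recovery threshold

Theorem 1 shows that every batch below capacity can be recovered.

**Theorem 1 (Recovery below capacity).** *For all $\varepsilon\in(0,1)$ and $S\ge1$ there is a constant $C$ such that the following holds. Suppose*
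$$w\ge C,\qquad L\ge Cq^2\log^3P,\qquad n\ge C\log^2P,\tag{4}$$
*and*
$$Bn\le(1-\varepsilon)\,\frac P2\log\big(1+\min\{\rho,S\}\big).\tag{5}$$
*Then there is an attack running in time $P^C$ that, for every batch, outputs all inputs and labels exactly with probability at least $1-1/P$. The parameters, activations, and backpropagated signals $\delta^l$ have at most $C(q+\log P)$ bits.*

Theorem 2 shows that nothing works above capacity, whatever the model.

**Theorem 2 (Failure above capacity).** *Let $\gamma_\theta$ be any map from examples to the unit ball of $\mathbb R^P$. If $\mathcal C\le(1-\varepsilon)Bn$ and $\log B\le\varepsilon n/4$, then every attack recovers a random batch with probability at most $60(1+\rho)/(\varepsilon^2B)$.*

Together they give a sharp threshold.

**Corollary 3 (Sharp threshold).** *Consider a sequence of instances along which $w$, $L/(q^2\log^3P)$, and $n/\log^2P$ tend to infinity. Suppose $P/(Bn)\to\mu$ and $n\sigma^2\to\nu$ with $\mu,\nu\in(0,\infty)$, and let*
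$$\nu_*(\mu)=\frac1{\mu\,(4^{1/\mu}-1)} .$$
*If $\nu<\nu_*(\mu)$, a polynomial-time attack recovers every batch with probability tending to one. If $\nu>\nu_*(\mu)$, every attack recovers a random batch with probability tending to zero.*

Proposition 2 explains why the width in Theorem 1 depends on $\varepsilon$ and why the precision depends on $q$.

**Proposition 2 (Width and precision).** *Consider any attack on the MLP.*

*(i) For each $\theta$, the clipped gradients lie in a subspace of dimension $P-w\lfloor L/2\rfloor$. Hence Theorem 2 holds with this number in place of $P$.*

*(ii) Suppose that, for each seed, every coordinate of $z^1$ takes at most $2^{q_1}$ values on $\mathcal X$. Then the probability $\pi$ of recovering a random batch satisfies*
$$\pi(n-\log B)\le wq_1+2p+\log d+1+\frac{wd}{2B}\log\Big(1+\frac B{wd\sigma^2}\Big).$$

By (i), a fraction of order $1/w$ of the capacity is out of reach at any fixed $\rho>0$. By (ii), recovery in the regime of Corollary 3 with $d\to\infty$ requires $q_1\ge(1-o(1))n/w$.

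### 3.4 Proof outline

Proposition 1 rests on giving the active relays two different roles. In each layer of its block, an example activates one group. The relay in lane $i_*$ has activation $A$ and backward signal $0$. The other relays of the group have activation $1$ and backward signal $\pm1$. The large entries of the rank-one gradient then fill a piece of a single column, with signs that can be chosen freely. Different examples use different pieces, and the pieces tile almost the whole weight matrix.

The switches have large outgoing weights, so their gradients could use up the clipping budget. Equations (1) and (2) prevent this. Each switch is either inactive or feeds only neurons with zero backward signal, so no signal reaches the controller.

For Theorem 1, the controller encodes $x$ with a Reed–Solomon code and attaches a short hash of $x$ to each symbol. The hash selects an address in each round. We choose the parameters so that an address is typically shared by slightly fewer than $g$ examples, where $g$ is a large constant. A sum of $g$ random signs is nearly Gaussian, so each slot operates near the Gaussian capacity. Since $g$ is constant and the words have logarithmic length, exhaustive decoding of a slot takes polynomial time. The outer code repairs the few slots that fail. Details are in Appendices B–D.

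## 4 Inverting the final iterate of noisy gradient descent

Now suppose the adversary supplies the initialization $\theta_0$ and sees only the trained weights. Let $\mathcal D$ be the whole training set. Fix minibatches $\mathcal D_1,\dots,\mathcal D_T\subseteq\mathcal D$ such that each example belongs to exactly $K$ of them. Training with step size $\alpha>0$ runs
$$G_t=\sum_{(x,y)\in\mathcal D_t}\gamma_{\theta_{t-1}}(x,y)+\sigma_0Z_t,\qquad\theta_t=\theta_{t-1}-\alpha G_t,$$
with independent $Z_t\sim\mathcal N(0,I_P)$. All parameters are updated.

**Theorem 4 (Recovery from the final iterate).** *Suppose (4) and (5) hold with $\sigma=\sigma_0\sqrt T/K$, and draw $\theta_0$ as in Theorem 1. There is $\alpha_0>0$ such that, for every $\alpha\le\alpha_0$ and every $\mathcal D$, the adversary recovers $\mathcal D$ from $\theta_T$ with probability at least $1-2/P$.*

For full-batch training of a large network, this matches the bound for an informed adversary who sees every iterate. Part (ii) below is a bound of the kind proved by Balle et al. (2022) and Hayes et al. (2023). We include its short proof.

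**Theorem 5 (Informed and uninformed adversaries have the same threshold).** *Let $K=T$ and $\varepsilon\in(0,1)$.*

*(i) There is $C=C(\varepsilon)$ such that the conclusion of Theorem 4 holds whenever (4) holds, $P\ge CBn$, and $T/\sigma_0^2\ge(1+\varepsilon)\,2n\ln2$.*

*(ii) Suppose $T/\sigma_0^2\le(1-\varepsilon)\,2n\ln2$. Let one input be uniform, and fix its label and all other examples. For any model and step size, an adversary who knows the other examples and all iterates can place that input in a list of $B$ guesses with probability at most $12/(\varepsilon^2n)+B2^{-\varepsilon n/2}$.*

## 5 Conclusion

We have shown that a deep ReLU MLP with server-chosen weights leaks a batch at the full capacity of the Gaussian channel defined by its parameter count. Narrow layers and the adversary's ignorance of the other examples do not lower the threshold.

The results have several limitations. The weights are highly structured, and a client who inspects them could notice the attack. The constant $C$, which is also the exponent of the running time, depends on $\varepsilon$ and on the bound $S$ for the signal-to-noise ratio. We do not quantify the step size $\alpha_0$ in Theorem 4. The exact thresholds for networks of constant depth, and for weights that must pass as honestly initialized, are not settled here.

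## Appendix A. Preliminaries

We use the following standard facts (MacWilliams and Sloane, 1977; Polyanskiy and Wu, 2025).

1. The values of a uniformly random polynomial of degree less than $t$ over a finite field are uniform and $t$-wise independent.
2. For $m_0\le m\le2^k$, the Reed–Solomon code $\mathbb F_{2^k}^{m_0}\to\mathbb F_{2^k}^m$ is linear and corrects $\lfloor(m-m_0)/2\rfloor$ errors in polynomial time.
3. Mutual information is lower semicontinuous under weak convergence of the joint law.
4. If $\mathbb P\ll\mathbb P_0$ and $\imath=\ln(d\mathbb P/d\mathbb P_0)$, then for every event $\mathcal E$ and every real $u$,
$$\mathbb P[\mathcal E]\le\mathbb P[\imath>u]+e^u\,\mathbb P_0[\mathcal E].\tag{6}$$

## Appendix B. Proofs of the results for one gradient

### B.1 Proof of Theorem 1

We first state the lemma that decodes one slot. Fix an integer $g\ge1$ and $\tau>0$. Let $\chi_1,\chi_2,\dots$ be independent uniform signs and $\zeta$ an independent standard normal. Let $\varphi_t$ be the density of $\chi_1+\dots+\chi_t+\tau\zeta$, and let
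$$I_t=\int\varphi_0\ln\varphi_0-\int\varphi_t\ln\varphi_t .$$
This is the mutual information, in nats, between the sum of $t$ signs and its noisy version. The increment $I_t-I_{t-1}$ is the mutual information between $\chi_1$ and that noisy sum. It lies in $(0,\ln2]$ and is nonincreasing in $t$ by data processing. Hence
$$I_t\ge\frac tgI_g\quad(t\le g),\qquad 0<I_g\le g\ln2.\tag{7}$$

A *configuration* $U$ is a set of at most $g$ distinct strings $u\in\{0,1\}^k$, each with a sign $y_u$. For a codebook $\omega:\{0,1\}^k\to\{\pm1\}^N$, write $\omega(U)=\sum_{u\in U}y_u\omega(u)$.

**Lemma 6.** *Fix $g,\tau$, and $\eta\in(0,1)$, and let $N=\lceil(1+\eta)gk\ln2/I_g\rceil$. Let the codewords be uniform and $2g$-wise independent. There is a decoder, running in time $2^{O(k)}$ given the codebook, that recovers any fixed configuration $U$ from $\omega(U)+\tau Z$, $Z\sim\mathcal N(0,I_N)$. Its error probability tends to zero as $k\to\infty$, uniformly in $U$.*

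Lemma 6 is proved in Appendix D, and Proposition 1 in Appendix C.

*Proof of Theorem 1.* Let $\eta=\varepsilon/25$. Constants in $O(\cdot)$ depend only on $\varepsilon$ and $S$, and $C$ is chosen large at the end. By (4), $P\ge(L-2)w^2\ge q^2w^2\ge n^2$. So $n$ and $P$ are large when $C$ is large.

**Step 1: normalization.** We may increase $B$. We may also increase $\sigma$, since the server can add its own noise. First increase $\sigma$, if necessary, so that $\rho\le S$. With $\psi(\rho)=\ln(1+\rho)/\rho$, condition (5) then reads
$$2\sigma^2n\ln2\le(1-\varepsilon)\psi(\rho).$$
Let $\rho_*$ be the smallest number of the form $\eta(1+\eta)^j$, $j\ge0$, that is at least $\rho$. Then $\psi(\rho)\le(1+\eta)\psi(\rho_*)$. For $\rho\ge\eta$ this follows from $\rho\le\rho_*\le(1+\eta)\rho$. For $\rho<\eta$ it follows from $\psi\le1$ and $\psi(\eta)\ge1/(1+\eta)$.

Since $(1-\varepsilon)(1+\eta)\le e^{-20\eta}$, we can increase $\sigma$ until $2\sigma^2n\ln2=e^{-20\eta}\psi(\rho_*)$, and then increase $B$ to the real number $\rho_*P\sigma^2$. We may therefore assume that $\rho$ belongs to a finite set depending only on $\varepsilon$ and $S$, and that
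$$\frac{2n\ln2}{\ln(1+\rho)}=\frac{e^{-20\eta}}{\rho\sigma^2}=e^{-20\eta}\frac PB .\tag{8}$$
In particular $\sigma^2=\Theta(1/n)$, so $\sigma\ge1/P$ and $B\le P$.

**Step 2: parameters.** Put $\tau^2=g/\rho$. By the central limit theorem and Fact 3, $\liminf_{g\to\infty}I_g\ge\frac12\ln(1+\rho)$. Fix a constant $g\ge24/\eta^3$ with
$$I_g\ge\frac{\ln(1+\rho)}{2(1+\eta)}.$$
Let $\lambda=\lceil\log P\rceil$ and
$$k_0=3\lambda,\qquad k_1=\lceil k_0/\eta\rceil,\qquad k=k_0+k_1,\qquad m_0=\lceil n/k_1\rceil .$$
Take $N$ as in Lemma 6. By (7), $k\le N=O(\lambda)$. For large $C$, the error probability in Lemma 6 is at most $\eta/24$. Next let
$$r=\Big\lfloor\frac{\eta w}{2c_1+2}\Big\rfloor,\quad s=\min\Big\{r,\Big\lfloor\frac{\eta m_0}{200\lambda}\Big\rfloor\Big\},\quad v=\Big\lfloor\frac{w-c_1r}s\Big\rfloor,\quad R=\Big\lceil\frac{(1+\eta)m_0}s\Big\rceil,$$
and $m=Rs$. By (4) and $n/w\le q$, for large $C$ we have $v\le2^r$ and
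$$s\ge\frac{24}\eta,\qquad vs\ge e^{-\eta}w,\qquad\frac{200\lambda}\eta\le R=O\Big(\frac q\lambda+\lambda\Big),\qquad(1+\eta)m_0\le m\le(1+2\eta)m_0.$$
We also have $m_0\le(1+\eta)n/k_1$, $k\le(1+\eta)k_1$, and $N\le(1+2\eta)gk\ln2/I_g$. Multiplying these bounds and using (8) gives
$$mN\le e^{7\eta}\,\frac{2gn\ln2}{\ln(1+\rho)}=e^{-13\eta}\,\frac{\tau^2}{\sigma^2}=e^{-13\eta}\,\frac{gP}B.\tag{9}$$

**Step 3: the schedule.** Let $J$ be an integer, fixed in Step 4, such that the number of addresses $Q=Jv^2s$ is at most $P$. Identify $x$ with its $n$ bits. Its *tag* is $\Phi x\in\mathbb F_2^{k_0}$, where $\Phi$ is a uniformly random binary matrix.

Pad $x$ with zeros and encode it with the Reed–Solomon code of dimension $m_0$ and length $m$ over $\mathbb F_{2^{k_1}}$. Index the $m$ symbols by a round $j$ and a lane $i$. The *packet* $u_{j,i}(x)\in\{0,1\}^k$ is the tag followed by symbol $(j,i)$.

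Independently for each round $j$, draw two uniformly random polynomials.

- The first has degree at most 2 over $\mathbb F_{2^{k_0}}$. Its value at a tag $\iota$, read as an integer modulo $Q$, is the address $\pi_j(\iota)$. The addresses of different tags are 3-wise independent. Each address has probability at most $1/Q+2^{-k_0}\le e^\eta/Q$.
- The second has degree less than $2g$ over $\mathbb F_{2^N}$. Its values at zero-padded packets, read as sign vectors, form the codebook $\omega^j$.

In round $j$, the schedule of $x$ has address $\pi_j(\Phi x)$ and words $\omega^j(u_{j,i}(x))$, $i\in[s]$.

The packets are $\mathbb F_2$-linear in $x$, so one circuit level computes them all. By schoolbook arithmetic, each word, each address, and each entry of the indicator vector of $i_*$ then takes $O(\lambda^2)$ bit operations on $O(\lambda)$ bits of memory. There are $O(m)$ such computations, and we run them in parallel. Since $m\lambda=O(n)$, a circuit of width $M=O(n)$ and depth $\Delta=O(\lambda^2)$ suffices. We fix $M\ge n$ and $\Delta$ at such values, independently of $J$.

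**Step 4: the network.** In Proposition 1 we now have $\bar q=O(q)$ and $L_0=O(q^2\lambda^3)$. Also $R(N+1)=O(q+\lambda^2)$. Put
$$J=\Big\lfloor\frac{L-L_0}{R(N+1)}\Big\rfloor .$$
For large $C$, condition (4) gives $J\ge e^{-\eta}L/(RN)$ and $P\le e^\eta Lw^2$. Therefore
$$P\ge Q=\frac{J(vs)^2}s\ge e^{-4\eta}\frac P{mN}.\tag{10}$$

Apply Proposition 1 with $A$ the smallest power of two that is at least $8HP^4$. Since $\log H=O(q+\lambda)$, the bit lengths are as claimed. We have $|f_\theta(x)|<1/2$ and $\|\nabla_\theta f_\theta(x)\|\ge A-H>4$. Clipping is thus active, and
$$\gamma_\theta(x,y)=-y\,\frac{\nabla_\theta f_\theta(x)}{\|\nabla_\theta f_\theta(x)\|},\qquad\Big\|\gamma_\theta(x,y)+y\frac{c(x)}{\|c(x)\|}\Big\|\le\frac{2H\sqrt P}A .$$
Two Gaussians with covariance $\sigma^2I$ are within total variation distance at most the distance between their means divided by $\sigma$. So, at a cost of $2BH\sqrt P/(A\sigma)\le1/(4P)$ in failure probability, we may assume $\gamma_\theta(x,y)=-y\,c(x)/\|c(x)\|$ exactly.

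Multiply $G$ by $-\sqrt{R(s-1)N}$. The noise variance is then at most $mN\sigma^2\le\tau^2$ by (9), and the server adds noise to make it $\tau^2$. A slot of round $j$ and lane $i$ now holds
$$\sum y\,\omega^j(u_{j,i}(x))+\tau Z,$$
where the sum is over the examples with that slot's address. The noise is independent across slots.

**Step 5: the decoder.** Apply the decoder of Lemma 6 to every slot. For each possible tag $\iota\in\{0,1\}^{k_0}$, fill in a table with one entry for each pair $(j,i)$. If the slot with round $j$, address $\pi_j(\iota)$, and lane $i$ exists, and its decoded configuration contains exactly one packet with tag $\iota$, record that packet's symbol and sign. Otherwise leave the entry blank.

For each table with more than $m/2$ nonblank entries, fill the blanks arbitrarily and decode the Reed–Solomon code. Output the resulting input with the majority sign as its label. Since $2^k=P^{O(1)}$, the total time is $P^{O(1)}$.

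**Step 6: the error probability.** Two tags of the batch coincide with probability at most $B^22^{-k_0}/2\le1/(2P)$. Condition on a matrix $\Phi$ for which they are distinct, and fix any $\iota\in\{0,1\}^{k_0}$. If $\iota$ belongs to an example, call a table entry *correct* when it holds that example's symbol and label. If $\iota$ belongs to no example, call an entry correct when it is blank.

Fix a round $j$ and condition on $\pi_j(\iota)$. The number of examples with this address and with a tag other than $\iota$ is a sum of pairwise independent indicators. By (9) and (10), its mean and variance are at most
$$e^\eta B/Q\le e^{-8\eta}g\le(1-\eta)g .$$
By Chebyshev's inequality, this number reaches $g$ with probability at most $1/(\eta^2g)\le\eta/24$. Otherwise each slot at this address holds a configuration that is independent of the codebook and the noise. Each such slot is decoded wrongly with probability at most $\eta/24$. The one lane without a slot accounts for a fraction $1/s\le\eta/24$ of the entries.

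Hence the fraction $X_j\in[0,1]$ of incorrect entries in round $j$ has mean at most $\eta/8$. The $X_j$ are independent, so the Chernoff bound gives
$$\mathbb P\Big[\sum_jX_j\ge\eta R/4\Big]\le e^{-\eta R/24}\le e^{-8\lambda}.$$
Take a union bound over the $2^{3\lambda}$ tags. Except with probability $1/(4P)$, every table has fewer than $\eta m/4$ incorrect entries. The decoder then selects exactly the tags of the batch and finds their labels. Since $\eta m/4\le(m-m_0)/2$, it also finds their inputs. The total failure probability is at most $1/(4P)+1/(2P)+1/(4P)=1/P$. ∎

### B.2 Proof of Theorem 2

Condition on all randomness of the attack. The clipped gradients $\gamma_1,\dots,\gamma_B$ are then i.i.d. Let $\Gamma$ be their sum and $\Sigma$ its covariance, so $\operatorname{tr}\Sigma\le B$. Put
$$V=\Sigma+\sigma^2I,\qquad\Lambda=V^{-1}\Sigma,\qquad\kappa=\tfrac12\ln\det(I+\Sigma/\sigma^2).$$
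Concavity of the logarithm gives $\kappa\le\mathcal C\ln2$. We have $0\preceq\Lambda\preceq I$, and $u/(1+u)\le\ln(1+u)$ gives $\operatorname{tr}\Lambda\le2\kappa$.

Let $\xi_i=V^{-1/2}(\gamma_i-\mathbb E\gamma_i)$ and $\xi=\sum_i\xi_i$. Then $\|\xi_i\|\le2/\sigma$, and $\xi$ has covariance $\Lambda$. Let $\mathbb P_0$ be the law under which $G\sim\mathcal N(\mathbb E\Gamma,V)$ is independent of the batch. Under the true law, $V^{-1/2}(G-\mathbb E\Gamma)=\xi+(I-\Lambda)^{1/2}Z$. The log-likelihood ratio is therefore
$$\imath=\kappa+\tfrac12\big(\|\xi\|^2-\operatorname{tr}\Lambda\big)+\big\langle\xi,(I-\Lambda)^{1/2}Z\big\rangle-\tfrac12\big(Z^\intercal\Lambda Z-\operatorname{tr}\Lambda\big).$$
The last three terms are centered and uncorrelated. We have
$$\operatorname{Var}\|\xi\|^2\le B\,\mathbb E\|\xi_1\|^4+2\operatorname{tr}\Lambda^2\le(4\sigma^{-2}+2)\operatorname{tr}\Lambda,$$
and the other two terms have variances at most $\operatorname{tr}\Lambda$ and $\frac12\operatorname{tr}\Lambda$. Thus $\operatorname{Var}\imath\le2\kappa(2+\sigma^{-2})$.

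From
$$Bn\ln2\ge\frac P2\ln(1+\rho)\ge\frac B{2\sigma^2(1+\rho)}$$
we get $2+\sigma^{-2}\le4(1+\rho)n$. Hence $\operatorname{Var}\imath\le8(1+\rho)Bn^2\ln2$.

Take $u=(1-\varepsilon/2)Bn\ln2$, so that $u-\kappa\ge\frac\varepsilon2Bn\ln2$. Chebyshev's inequality gives $\mathbb P[\imath>u]\le47(1+\rho)/(\varepsilon^2B)$. Under $\mathbb P_0$ the guess is independent of the batch, so it is correct with probability at most $(B2^{-n})^B$. The second term of (6) is then at most $2^{-\varepsilon Bn/4}\le4/(\varepsilon B)$. Adding the two terms proves the theorem. ∎

### B.3 Proof of Corollary 3

We have $\rho\to1/(\mu\nu)$ and
$$\frac{\mathcal C}{Bn}\to\frac\mu2\log\Big(1+\frac1{\mu\nu}\Big).$$
This limit exceeds 1 if $\nu<\nu_*(\mu)$ and is less than 1 if $\nu>\nu_*(\mu)$. Moreover $B\to\infty$, because $P\ge n^2$ eventually, and $\log B=o(n)$. Apply Theorem 1 in the first case and Theorem 2 in the second. ∎

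### B.4 Proof of Proposition 2

(i) Fix a hidden neuron. Let $\theta_{\rm in}$ consist of its incoming weights and bias, and let $\theta_{\rm out}$ be its outgoing weights. Since $\dot\phi(z)z=z_+$, backpropagation gives
$$\langle\theta_{\rm in},\nabla_{\theta_{\rm in}}f_\theta(x)\rangle=\langle\theta_{\rm out},\nabla_{\theta_{\rm out}}f_\theta(x)\rangle\qquad\text{for all }x.$$
If $\theta_{\rm out}\ne0$, this is a nontrivial linear constraint on the gradient. If $\theta_{\rm out}=0$, the gradient with respect to the neuron's bias vanishes, which is again a nontrivial constraint. The $w\lfloor L/2\rfloor$ neurons in odd hidden layers involve disjoint parameters, so their constraints are independent. The component of $G$ orthogonal to the resulting subspace is independent noise, and the attack could generate it itself.

(ii) Condition on the randomness of the attack, and measure information in bits. The pair $(z^1(x),\|x\|^2)$ determines the norm of the gradient and all its coordinates outside $W^1$. It takes at most $2^{wq_1}d\,4^p$ values. The block of $G$ belonging to $W^1$ is the output of a Gaussian channel in dimension $wd$ with total input variance at most $B$. Hence
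$$I(\mathcal D;G)\le B(wq_1+2p+\log d)+\frac{wd}2\log\Big(1+\frac B{wd\sigma^2}\Big).$$
A guess independent of the batch succeeds with probability at most $(B2^{-n})^B$. Fano's inequality therefore gives $\pi B(n-\log B)\le I(\mathcal D;G)+1$. Divide by $B$ and average over the randomness of the attack. ∎

## Appendix C. Proof of Proposition 1

**Elementary operations.** Call a quantity *available* at layer $l$ if it is an affine function, with integer coefficients, of the controller activations in that layer. At $l=0$ we use the inputs instead. An available quantity can be the pre-activation of a neuron in the next layer. In particular, one neuron keeps a nonnegative quantity available for one more layer.

If an integer $u\in[2^{t+1}]$ is available, use the three neurons $u_+$, $(u-2^t+1)_+$, and $(u-2^t)_+$. At the next layer they make available the leading digit
$$e=(u-2^t+1)_+-(u-2^t)_+$$
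and the remainder $u-2^te$.

**Evaluating the circuit.** We store a level of the circuit in $r$ integers of $\bar q$ bits. The input is available in this form, since each integer can hold $\lceil d/r\rceil$ features and is then a linear function of $x$.

A *pass* keeps a copy of the $r$ integers and extracts their digits in parallel, one digit per layer. It adds prescribed nonnegative integer multiples of the extracted digits to $O(r)$ running sums. Thus a pass takes $\bar q$ layers and $O(r)$ neurons per layer, and it makes any $O(r)$ prescribed nonnegative integer combinations of the stored bits available.

To evaluate $r$ gates, use one pass to form their sums and $O(1+\log M)$ further layers to extract the required digits. Add these digits, multiplied by the appropriate power of two, to the $r$ integers that will store the next level. Repeating this $\bar q$ times completes the level. The whole circuit takes $O(\Delta\bar q(\bar q+\log M))$ layers. Its output is then kept in $r$ neurons.

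**Setting the switches.** Before each round, one pass makes the following available:

- the integer $\beta$;
- the digits of $a_0$ and $a_1$;
- the indicator vector of $i_*$;
- $s$ integers of $N$ bits holding the words.

These are $O(r)$ quantities, and we keep them throughout the round.

Each switch is given pre-activation $2u-1$, where $u$ is a nonnegative integer that vanishes exactly when the switch should be zero. For $O$ in block $\beta'$, take $u=(\beta-\beta')_++(\beta'-\beta)_+$. For a switch $D$, take a stored digit or its complement. For $E_i$, take $\mathbf 1[i=i_*]$. For $F_{i,\pm}$, take
$$u=\mathbf 1[i=i_*]+\mathbf 1[\omega_{i,t}\ne\pm1].$$
In each block, the digits $\omega_{i,1},\dots,\omega_{i,N}$ are extracted one per layer from a fresh copy of the stored word. It suffices to finish the pass three layers before the first block and to leave three layers after the last block.

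The controller, switches, collectors, and accumulator use $O(r)$ neurons per layer. For a suitable absolute constant $c_1$, at most $L_0$ layers outside the blocks are needed. Any remaining layers come last and carry only the accumulator. The inputs and all controller and switch activations are at most $H$, and the controller's parameters are integers of size $H^{O(1)}$.

**Forward pass.** Consider a layer at position $t$ of a block. If the block is not $\beta$, or if $a\ne a_t$, then (1) gives $z_{a,i}\le-A$. Otherwise $z_{a,i}=A$ for $i=i_*$ and $z_{a,i}=1$ for $i\ne i_*$.

By (2), the collector $(i,\pm)$ has pre-activation 1 if the block is $\beta$, $i\ne i_*$, and $\omega_{i,t}=\pm1$. In every other case, either $\sum_ah_{a,i}=0$ or $F_{i,\pm}\ge1$. Since $\sum_ah_{a,i}\le A$, its pre-activation is then at most $1-A<0$.

The accumulator changes by less than $s$ per layer, so it stays in $(0,2sL)$. This proves $0<f_\theta(x)\le H/A$. Only controller neurons can have pre-activation zero.

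**Backward pass.** By (3), each accumulator has $\delta=1/A$, and each active collector $(i,\pm)$ has $\delta=\pm1/A$. By (2), an active relay in a lane $i\neq i_*$ has $\delta=\omega_{i,t}$. The active relay in lane $i_*$ has $\delta=0$, because both of its collectors are inactive. Every neuron with negative pre-activation has $\delta=0$.

Now consider an active switch. If it is of type $O$ or $D$, it feeds only inactive relays. If it is $E_{i_*}$, it feeds only relays in lane $i_*$. If it is of type $F$, it feeds an inactive collector. All these neurons have $\delta=0$, so every switch has $\delta=0$. Controller neurons feed only switches and controller neurons. By backward induction, $(W^{l+1})^\intercal\delta^{l+1}$ vanishes on all of them.

**The gradient.** Each coordinate of $\nabla_\theta f_\theta(x)$ is a backward signal multiplied by an activation of the preceding layer, or by 1 in the case of a bias. All backward signals have absolute value at most 1. All activations are at most $H$, except those of active relays in lane $i_*$, which equal $A$.

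Such a relay is never in the last hidden layer. In the layer following it, $|\delta|\le1/A$ except at active relays in lanes $i\ne i_*$. An input activates only one block per round, and rounds are separated, so these relays belong to the same block. The corresponding coordinates are exactly the support of $c(x)$, and they equal $A\omega_{i,t}$. All other coordinates have absolute value at most $H$.

**Continuity.** The activations are continuous in the parameters. Suppose $\delta^{l+1}$ is continuous at $\theta$. At a neuron of layer $l$ with nonzero pre-activation, $\dot\phi$ is locally constant. At any other neuron, $\dot\phi$ is bounded and multiplies a quantity that is continuous at $\theta$ and vanishes there. So $\delta^l$ is continuous at $\theta$, and backward induction completes the proof. ∎

## Appendix D. Proof of Lemma 6 for Theorem 1

Let $Y=\omega(U)+\tau Z$. For a configuration $V$ and a nonempty subset $V'\subseteq V$, define
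$$\imath(V,V')=\sum_{j=1}^N\ln\frac{\varphi_0\big(Y_j-\omega(V)_j\big)}{\varphi_{|V'|}\big(Y_j-\omega(V\setminus V')_j\big)} .$$
The decoder *accepts* $V$ if
$$\|Y-\omega(V)\|^2\le N(\tau^2+\tfrac12)$$
and
$$\imath(V,V')\ge(1+\eta/2)\,|V'|\,k\ln2\qquad\text{for all nonempty }V'\subseteq V .$$
It outputs the accepted configuration if there is exactly one, and the empty configuration otherwise. There are $2^{O(k)}$ configurations, which gives the running time. We consider three cases for $V$.

*The true configuration.* For $V=U$ and $|V'|=t$, the quantity $\imath(U,V')$ is a sum of $N$ i.i.d. integrable terms with mean $I_t$. By (7), $NI_t\ge(1+\eta)tk\ln2$. Also $\|Y-\omega(U)\|^2/N\to\tau^2$ in probability. There are at most $2^g$ conditions, so by the law of large numbers $U$ is accepted with probability tending to one.

*Wrong configurations that use only strings of $U$.* There are at most $3^g$ of these. For each, $\omega(U)-\omega(V)$ is a nonzero integer combination of independent uniform sign vectors. So $\|Y-\omega(V)\|^2/N$ converges in probability to a number that is at least $\tau^2+1$. All of them are rejected with probability tending to one.

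*Configurations with new strings.* Let $V'$ consist of the $t\ge1$ strings of $V$ that do not occur in $U$. Condition on $Z$ and on the codewords of $U$. This fixes $Y$ and $\omega(V\setminus V')$. By $2g$-wise independence, the codewords of $V'$ remain independent and uniform. The definition of $\varphi_t$ then gives $\mathbb E\,e^{\imath(V,V')}=1$. By Markov's inequality, $V$ is accepted with probability at most $2^{-(1+\eta/2)tk}$. There are at most $3^g2^{(k+1)t}$ such configurations, so their total probability of acceptance is at most
$$\sum_{t=1}^g3^g\,2^{(k+1)t}\,2^{-(1+\eta/2)tk}\le g\,6^g\,2^{-\eta k/2}\to0 .$$

The first two cases involve only finitely many distributions of summands, so all limits are uniform in $U$. ∎

## Appendix E. Proofs of the results for the final iterate

### E.1 Proof of Theorem 4

Fix the seed, the data, and the minibatches. Let $G_t^\circ$ be defined like $G_t$, but with $\gamma_{\theta_0}$ in place of $\gamma_{\theta_{t-1}}$. Then $\frac1K\sum_tG^\circ_t$ has exactly the law of $G$ at $\theta_0$ with $\sigma=\sigma_0\sqrt T/K$.

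By the chain rule, the Kullback–Leibler divergence of the law of $(G_t)_{t\le T}$ from that of $(G_t^\circ)_{t\le T}$ is
$$\frac1{2\sigma_0^2}\sum_{t=1}^T\mathbb E\,\Big\|\sum_{(x,y)\in\mathcal D_t}\big(\gamma_{\theta_{t-1}}(x,y)-\gamma_{\theta_0}(x,y)\big)\Big\|^2 .$$
The norms inside the expectation are at most $2B$. Moreover,
$$\|\theta_t-\theta_0\|\le\alpha\sum_{t'\le T}\big(B+\sigma_0\|Z_{t'}\|\big)\to0\qquad\text{as }\alpha\to0 .$$
Near $\theta_0$ we have $\gamma_\theta=-y\nabla_\theta f_\theta/\|\nabla_\theta f_\theta\|$, which is continuous at $\theta_0$ by Proposition 1. By dominated convergence, the divergence tends to zero as $\alpha\to0$. The convergence is uniform, because there are finitely many values of $\theta_0$, data sets, and choices of minibatches.

By Pinsker's inequality, the two laws are within $1/P$ in total variation for all sufficiently small $\alpha$. The adversary applies the decoder of Theorem 1 to
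$$\frac{\theta_0-\theta_T}{\alpha K}=\frac1K\sum_tG_t ,$$
and fails with probability at most $2/P$. ∎

### E.2 Proof of Theorem 5

(i) We check (5) for $\sigma^2=\sigma_0^2/T$, with $S=1$ and with $\varepsilon/4$ in place of $\varepsilon$. We have
$$\rho\ge\rho_1:=\frac{(1+\varepsilon)\,2Bn\ln2}P,$$
and $\rho_1\le\varepsilon/2$ when $C$ is large. Using $\ln(1+\rho_1)\ge\rho_1(1-\rho_1/2)$,
$$\Big(1-\frac\varepsilon4\Big)\frac P2\log(1+\rho_1)\ge\Big(1-\frac\varepsilon4\Big)^2(1+\varepsilon)Bn\ge Bn .$$
So Theorem 4 applies.

(ii) Condition on the adversary's randomness. Let $\mathbb P_0$ be the law under which the unknown example is drawn but omitted from training. Under $\mathbb P_0$, the list contains its input with probability at most $B2^{-n}$. If $\gamma_t$ denotes its clipped gradient at $\theta_{t-1}$, then under the true law
$$\imath=\sum_{t=1}^T\frac{\|\gamma_t\|^2}{2\sigma_0^2}+\sum_{t=1}^T\frac{\langle\gamma_t,Z_t\rangle}{\sigma_0}.$$
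The first sum is at most $(1-\varepsilon)n\ln2$. The second is a martingale with variance at most $2n\ln2$. For $u=(1-\varepsilon/2)n\ln2$, Chebyshev's inequality gives $\mathbb P[\imath>u]\le12/(\varepsilon^2n)$. The claim follows from (6). ∎
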